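# Learning Prices and Token Caps for Threshold Requests: One Cap Keeps the $T^{2/3}$ Regret Rate, Two Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A token cap changes who buys an LLM product, and it censors the output of those who do. We ask how much harder it is to learn a price and a cap together than a price alone. Requests are i.i.d., feedback is bandit, and a fixed number of resources have hard capacities proportional to the horizon $T$.

A *threshold request* buys when the price is at most its value and the cap is at least its requirement. Value, requirement and output length may have any joint distribution. For such requests, with $K$ segments, $H$ model tiers, $N$ prices and $N$ caps, we give a pathwise feasible policy with regret
$$\widetilde O\big((KH)^{1/3}T^{2/3}\big)$$
against the fluid benchmark. The menu resolution $N$ enters only through logarithms. The rate is optimal up to those logarithms, and its exponent is that of pricing without a cap. The result extends to predictions with a valid error radius and to demand with a known bound on the price–cap interaction.

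The phenomenon stops at one cap. For threshold requests with two separate caps, every policy has worst-case regret $\Omega(T^{5/7})$.

## 1 Introduction

An LLM platform that posts a price must also decide how many tokens the price buys. A short cap turns away requests that need long answers. A long cap admits them and lets them run. Because willingness to pay is correlated with output length, the two decisions jointly determine both revenue and load.

Wong [1] formulates this as online pricing and admission with stochastic consumption, reservation envelopes and an offline prediction of error radius $\varepsilon$. That paper treats each of $J$ segment–product cells as a separate unknown and states a regret bound of order $\sqrt T+\min\{T\varepsilon,\sqrt{JT}\}$. With $N$ prices and $N$ caps, $J$ grows as $N^2$. Continuous prices and censored token demand are discussed there without a regret theorem.

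Standard tools suggest that the cap is expensive to learn. A price alone costs $T^{2/3}$ regret [2], whereas two generic Lipschitz decisions cost $T^{3/4}$ [3]. Without smoothness, even coarsening the menu is unsafe: lowering the price by one tick can admit a large group of long jobs.

We show that one cap nevertheless leaves the exponent unchanged. Take two nearly optimal products and swap their caps. Either both new products are nearly optimal, or the rectangle between them contains a substantial interaction between price and cap. The total interaction is bounded, and it can be measured from purchases and censored lengths. The more costly a rectangle is to measure per round, the sooner the measurement ends. The platform can therefore evaluate the whole surviving menu through a small and inexpensive set of products.

### 1.1 Contributions

**The optimal rate with one cap.** Under an interaction assumption with known parameter $\kappa$, which threshold requests satisfy with $\kappa=0$, Theorem 3 gives regret
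$$\widetilde O\Big(\sqrt T+\min\big\{T\varepsilon,\ ((1+\kappa)KH)^{1/3}T^{2/3}\big\}\Big)$$
for fixed capacity rates. Theorem 4 matches the second term when $T\ge KH(1+\kappa)^4$.

**A separation between one cap and two.** With separate limits on, say, reasoning and answer tokens, threshold requests force regret $\Omega(T^{5/7})$ (Theorem 5).

**A reduction that removes the capacities.** Our learner needs a fixed objective, so it cannot follow a shadow price that changes every round. Theorem 2 turns any learner with a known high-probability regret bound at fixed shadow prices into a feasible controller. It uses only $O(m\log T)$ shadow-price vectors for $m$ resources.

### 1.2 What the paper does not claim

Demand is stationary, and each request sees one product. We do not optimize constants, logarithms, or the dependence on the number of resources and their capacity rates. The logarithmic dependence on $N$ concerns regret; the algorithm still stores the menu. We do not determine the exact exponent for two caps. There are no experiments.

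## 2 Related Work

### 2.1 Dynamic pricing

Kleinberg and Leighton [2] established the $T^{2/3}$ rate for a posted price. Badanidiyuru, Kleinberg and Slivkins [4] handle limited supply through a price grid chosen in advance. Their rounding argument uses the fact that every sale consumes the same amount, which fails for tokens. Ao, Jiang and Simchi-Levi [5] study constrained pricing with a certified prediction. Han et al. [6] learn prices and inventory levels from censored sales. Our second decision also selects which customers buy.

### 2.2 Learning distribution functions

The closest statistical results are two preprints of Castiglioni, Lunghi and Marchesi. The first [7] approximates a multivariate distribution function uniformly on a grid, to accuracy $\alpha$, from $\widetilde O(\alpha^{-3})$ one-bit queries. This leads to $T^{3/4}$ regret. The second [8] obtains $\widetilde O(T^{7/10})$ for a known Lipschitz function times an unknown bivariate distribution function, including profit in bilateral trade. We quote both from memory, and no proof below relies on them.

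Our objective involves unknown costs and capacity constraints. Our method also gives $T^{2/3}$ for bilateral-trade profit (Section 8.2), but it does not cover arbitrary Lipschitz weights.

The interpolation scheme combines ideas from sparse grids [9], range trees [10] and successive elimination [11]. The swap is the familiar exchange argument for Monge matrices. The new step is to place the interpolation nodes at swaps of surviving products.

### 2.3 Knapsack learning

Established reductions for bandits with knapsacks use confidence bounds [12, 13] or a learner that tolerates adversarial rewards [14]. Theorem 2 needs neither. It draws on center-of-gravity cuts [15], low-regret cutting-plane methods [16], and the column mixtures of Dantzig–Wolfe decomposition.

## 3 System Model

### 3.1 Arrivals, products, and feedback

In round $t=1,\dots,T$, where $T\ge2$, the platform observes a segment $X_t\in[K]$ drawn i.i.d. from an unknown law. It makes no offer or chooses a tier in $[H]$, a price $p_i$ and a cap $\ell_j$, where
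$$1\ge p_1\ge\dots\ge p_N\ge0,\qquad 0\le\ell_1\le\dots\le\ell_N\le1 .$$
By repeating entries, assume $N=2^h$ with $h\ge1$.

The platform then observes a billed quantity $D_t\in[0,1]$, revenue $R_t=p_iD_t$, and consumption $C_t\in[0,1]^m$. Under a flat price, $D_t$ is the purchase indicator. Under a per-token price, it is the normalized number of billed tokens.

Given the segment and action, the outcome has a fixed law independent of the past. Its means are denoted $d$, $r=pd$ and $c$. Making no offer gives zero in every coordinate.

### 3.2 Capacity and predictions

Capacity is $Tb$ with $b\in(0,1]^m$. As in [1], every product has a known envelope in $[0,1]^m$ that bounds its consumption. A product is offered only when its envelope fits the remaining capacity, so capacity holds on every path.

The platform may hold predictions of $r$ and $c$ that are within a known $\varepsilon$ of the truth in every coordinate. Having no prediction corresponds to $\varepsilon=1$.

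### 3.3 The price–cap interaction

Extend every function $F$ on $[N]^2$ by zero to points with an index equal to $0$, and put
$$\Delta F(i,j)=F(i,j)-F(i-1,j)-F(i,j-1)+F(i-1,j-1).$$
Call $F$ *cumulative* if $\Delta F\ge0$ on $[N]^2$. Equivalently, $F$ is a nonnegative combination of quadrant indicators $\mathbf 1\{i\ge i_0,\ j\ge j_0\}$. Hence sums and products of cumulative functions are cumulative, as is any nonnegative nondecreasing function of one index. In particular,
$$e(i,j)=(2-p_i)(1+\ell_j)$$
is cumulative and at most $4$.

**Assumption 1 (Bounded interaction).** For a known $\kappa\ge0$ and every segment and tier, the functions $d+\kappa e$ and $c_\nu+\kappa e$, $\nu\in[m]$, are cumulative.

*Threshold requests.* For each tier, a request has a value $V$, a required cap $M$ and a natural length $L$, with any joint law. It buys if $p_i\le V$ and $\ell_j\ge M$. It then uses $\min\{L,\ell_j\}$ tokens, or more generally a random nondecreasing function of the cap in each resource. For each request, the billed quantity and every consumption coordinate are cumulative. Thus Assumption 1 holds with $\kappa=0$. Atoms are allowed.

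*Smooth demand.* Suppose $d$ and each $c_\nu$ are smooth in $(p,\ell)$, with $|\partial_p|$, $|\partial_\ell|$ and $|\partial_p\partial_\ell|$ at most $\kappa$. Integrating these bounds over grid cells and boundary edges gives Assumption 1. Mixtures of the two examples satisfy it too.

## 4 Fluid Benchmark and Shadow Prices

### 4.1 The linear relaxation

A *rule* $\pi$ maps segments to distributions over actions. Write $r(\pi)$ and $c(\pi)$ for its means per arrival. Define
$$v=\max\{r(\pi):c(\pi)\le b\},\qquad \mathrm{Reg}_T=Tv-\mathbb E\sum_{t}R_t .$$
No feasible policy earns more than $Tv$ in expectation.

For $\lambda\ge0$, the score of action $a$ in segment $x$ is $s_{x,a}(\lambda)=r_{x,a}-\lambda^\top c_{x,a}$. By LP duality,
$$g(\lambda):=\lambda^\top b+\mathbb E\max_a s_{X,a}(\lambda)\ \ge\ v,$$
with equality at some $\lambda^\star$. Since $b^\top\lambda^\star\le v\le1$, this minimizer lies in
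$$\mathcal P=\{\lambda\ge0:\lambda^\top b\le2\}.$$
Put $\Lambda=1+2/\min_\nu b_\nu$, so that $1+\|\lambda\|_1\le\Lambda$ on $\mathcal P$.

### 4.2 An observable witness

The score need not be monotone in either decision. Its interaction is, however, dominated by that of an observable function.

**Lemma 1 (Witness).** Under Assumption 1, fix $\lambda\in\mathcal P$, a segment and a tier. Let
$$f=\frac{pd-\lambda^\top c}{2\Lambda},\qquad w=\frac{(2-p)d+\lambda^\top c+2\kappa(2-p+\|\lambda\|_1)e}{2\Lambda}.$$
Then, with $W=1+8\kappa$,
$$|\Delta f|\le\Delta w,\qquad w(N,N)\le W. \tag{1}$$

*Proof.* The functions
$$F^+=(d+\kappa e)+\kappa(1-p)e+\kappa\|\lambda\|_1e,$$
$$F^-=(1-p)(d+\kappa e)+\kappa e+\sum_\nu\lambda_\nu(c_\nu+\kappa e)$$
are cumulative. We have $2\Lambda f=F^+-F^-$ and $2\Lambda w=F^++F^-\le(\Lambda+1)(1+8\kappa)$. ∎

We abstract this as a *witnessed problem*. Each of $K$ segments has at most $H+1$ grids $[N]^2$ of actions, with functions $f,w$ satisfying (1) for some known $W\ge1$. A play gives unbiased observations of $f$ and $w$, each confined to an interval of length one. The *gap* of an action is the largest $f$ over all grids of its segment minus its own $f$. All gaps are at most one.

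At a fixed $\lambda$, our model is a witnessed problem. The observations come from substituting $(D_t,C_t)$ for $(d,c)$. Making no offer is an extra grid on which $f=w=0$.

## 5 Crossover Elimination with Cut-and-Replay

### 5.1 Testing a rectangle

Fix a segment and a grid, and let $Z$ be the set of surviving actions. Let $Q=I\times J$ be a product of dyadic subintervals of $[N]$ that meets $Z$.

Let $i^-(Q)$ and $i^+(Q)$ be the smallest and largest first coordinates in $Z\cap Q$, except that $i^-(Q)=0$ when $I=[N]$. Define $j^\pm(Q)$ in the same way, with $j^-(Q)=0$ when $J=[N]$. The *mass* of $Q$ is
$$\mu(Q)=w(i^+,j^+)-w(i^-,j^+)-w(i^+,j^-)+w(i^-,j^-). \tag{2}$$
It equals the sum of $\Delta w$ over $(i^-,i^+]\times(j^-,j^+]$, which is a subset of $Q$. Points with a zero index have known value zero and are never played.

Put $\iota=3\ln T$. Given a threshold $\theta$, let $n_0=\lceil64\iota/\theta^2\rceil$. The *test* of $Q$ is as follows.

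- If $i^-=i^+$ or $j^-=j^+$, declare $Q$ *light*.
- Otherwise play the corners in (2) in turn, and let $\hat\mu_n$ be the estimate after $n$ sweeps. Declare $Q$ *heavy* as soon as $\hat\mu_n\ge\theta+4\sqrt{\iota/n}$. If this has not happened after $n_0$ sweeps, declare it light.

### 5.2 Learning at a fixed shadow price

Each segment runs its own copy of the next algorithm, advancing it when that segment arrives. Every test and estimate uses fresh samples.

**Algorithm 1 (Crossover Elimination).** Given an accuracy $\gamma$, let $Z$ contain all actions and set $\Gamma=1$. While $\Gamma>\gamma$, set $\theta=\Gamma/(64h)$, perform steps 1–3 in each grid that meets $Z$, and then perform step 4.

1. **Cover.** Process the interval $I=[N]$. To process $I$, test $I\times[N]$. Whenever a tested rectangle $I\times J$ is heavy, test the two rectangles obtained by halving $J$. If $I\times[N]$ was heavy, also process both halves of $I$. Skip rectangles that miss $Z$. Rectangles declared light are called *leaves*.

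2. **Link.** Leaves $Q=I\times J$ and $Q'=I'\times J'$ are *linked* if $I'$ is a half of $I$ and $Z\cap Q\cap Q'\ne\emptyset$. Let $j(Q,Q')$ be the smallest second coordinate in this set. For each link, play
$$(i^-(Q),j(Q,Q'))\quad\text{and}\quad(i^-(Q'),j(Q,Q'))$$
$n_0$ times each. Denote the sample means of $f$ by $\bar f$.

3. **Interpolate.** For $(i,j)\in Z$, let $[N]=I_0\supset\dots\supset I_k$ be the processed intervals containing $i$. Let $Q_u$ be the leaf over $I_u$ containing $(i,j)$. With $i_u=i^-(Q_u)$ and $j_u=j(Q_u,Q_{u+1})$, set
$$\hat f(i,j)=\sum_{u=0}^{k-1}\big[\bar f(i_{u+1},j_u)-\bar f(i_u,j_u)\big]. \tag{3}$$

4. **Eliminate.** Keep the actions with $\hat f\ge\max_Z\hat f-\Gamma/4$, where the maximum is over all grids. Halve $\Gamma$.

When the loop ends, play any survivor in all remaining rounds.

### 5.3 Finding the shadow prices

The controller is given a learner for each fixed $\lambda$ and a bound $\rho$ on its regret. Let
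$$k_0=\lceil4m\ln T\rceil+1,\qquad n=\Big\lfloor\frac{T}{88m\Lambda k_0}\Big\rfloor .$$
If $n=0$, make no offers. Otherwise put $Y=89mT/n$.

**Algorithm 2 (Cut-and-Replay).** Set $P_1=\mathcal P$. For $k=1,\dots,k_0$, perform steps 1 and 2.

1. **Run.** Start a fresh learner at the centroid $\lambda_k$ of $P_k$. Track $G_k=\sum_t(b-C_t)$ over this block. Stop after $n$ rounds, or as soon as
$$\max_{\lambda\in P_k}(\lambda_k-\lambda)^\top G_k\ge40m\rho .$$
Record the block length $n_k$, the rule $\pi_t$ that the learner held before each arrival, and the affine function $\hat E_k(\lambda)=\sum_tR_t+\lambda^\top G_k$.

2. **Cut.** If $n_k=n$, set $\bar k=k$ and go to step 3. Otherwise set
$$P_{k+1}=\{\lambda\in P_k:(\lambda-\lambda_k)^\top G_k\le4\rho\}.$$

3. **Replay.** Let $T'=T-\sum_kn_k$. Choose $y\in\mathbb R_+^{\bar k}$ to maximize
$$\min_{\lambda\in\mathcal P}\sum_k(1+y_k)\hat E_k(\lambda)\quad\text{subject to}\quad\sum_ky_kn_k=T',\quad\sum_ky_k\le Y. \tag{4}$$
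In each remaining round, draw block $k$ with probability $y_kn_k/T'$ and apply the rule of a uniformly random round of that block. Make the offer only if its envelope fits.

If all $k_0$ blocks stop early, make no further offers.

## 6 Theoretical Analysis

Throughout, $C$ and $c_0$ denote positive absolute constants that may change between statements.

### 6.1 The crossover inequality

**Lemma 2 (Crossovers).** Suppose every action in $Z$ has gap at most $\Gamma$. If $(i,j)$ and $(i',j')$ belong to $Z\cap Q$, then
$$\operatorname{gap}(i,j')\le2\Gamma+\mu(Q).$$

*Proof.* Summing (1) shows that, for all $i,i'\in[i^-,i^+]$ and $j,j'\in[j^-,j^+]$,
$$|f(i,j)+f(i',j')-f(i,j')-f(i',j)|\le\mu(Q). \tag{5}$$
Hence $\operatorname{gap}(i,j')+\operatorname{gap}(i',j)\le2\Gamma+\mu(Q)$, and both gaps are nonnegative. ∎

Every action played in a test or a link is a crossover of this form. A rectangle of large mass $\mu$ costs about $\mu$ per play, but it is recognized after about $\mu^{-2}$ plays.

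**Theorem 1 (Learning with a witness).** In a witnessed problem, run Algorithm 1 with $\gamma=(KHWh^5\iota/T)^{1/3}$. With probability at least $1-T^{-2}$, the sum of the gaps over $T$ rounds is at most $C\gamma T$.

The proof is in Appendix A.

### 6.2 From learning to control

**Theorem 2 (Removing the capacities).** Consider any finite menu in the model of Sections 3.1 and 3.2, and let $\rho\ge6\Lambda\sqrt{T\ln(2mT)}$ be known. Suppose that for each fixed $\lambda\in\mathcal P$ a learner, run without capacity constraints, satisfies
$$\sum_{t=1}^T\Big[\max_as_{X_t,a}(\lambda)-s_{X_t,A_t}(\lambda)\Big]\le\rho$$
with probability at least $1-T^{-2}$, where $A_t$ is its action. Then Algorithm 2 is feasible on every path, and
$$\mathrm{Reg}_T\le Cm^3\Lambda\rho\ln T .$$

A block may spend far more or less than its share of capacity. Appendix B shows that the cuts which made its shadow price plausible also supply the rules needed to correct that imbalance.

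**Theorem 3 (One cap).** Under Assumption 1, there is a pathwise feasible policy with
$$\mathrm{Reg}_T\le Cm^3\Lambda^2\ln T\Big[\sqrt{T\ln(2mT)}+\min\Big\{T\varepsilon,\ \big((1+\kappa)KH(\log_2N)^5\ln T\big)^{1/3}T^{2/3}\Big\}\Big].$$

*Proof.* By Lemma 1 and Theorem 1, Algorithm 1 has score regret at most $2\Lambda C\gamma T$ at every $\lambda\in\mathcal P$, with the required probability. Maximizing the predicted score has score regret at most $2\Lambda\varepsilon T$. Use the learner with the smaller bound. Apply Theorem 2 with $\rho$ equal to the larger of that bound and $6\Lambda\sqrt{T\ln(2mT)}$. ∎

## 7 Structural Implications for LLM Product Design

The three results of this section use flat prices and one resource. Their proofs are in Appendix C.

### 7.1 The rate is optimal

**Theorem 4 (Matching lower bound).** Let $T\ge KH(1+\kappa)^4$, $\varepsilon\in(0,1]$ and $b=1/4$. There are a menu with $N\le32T^{1/4}$ and a prediction for which every feasible policy has
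$$\mathrm{Reg}_T\ge c_0\min\big\{T\varepsilon,\ ((1+\kappa)KH)^{1/3}T^{2/3}\big\}$$
on some instance that satisfies Assumption 1 and the prediction bound. Demand in these instances is monotone and 3-Lipschitz in each decision. When $\kappa=0$, the requests are threshold requests.

Take $K=H=\varepsilon=1$ and $1+\kappa=T^{1/4}$. The bound becomes $\Omega(T^{3/4})$. Monotonicity and Lipschitz continuity therefore cannot replace Assumption 1.

### 7.2 A second cap changes the exponent

Now let a product have two caps $\ell,\ell'$. A threshold request buys if $p\le V$, $\ell\ge M$ and $\ell'\ge M'$. It then consumes $\frac12(\min\{L,\ell\}+\min\{L',\ell'\})$.

**Theorem 5 (Two caps).** For every $T$, there are a capacity rate $b\ge1/100$ and a menu with one segment, one tier, $O(T^{2/7})$ prices and $O(T^{1/7})$ values of each cap, for which every feasible policy has
$$\mathrm{Reg}_T\ge c_0T^{5/7}$$
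on some population of threshold requests.

Two caps can be traded against each other, which creates many incomparable products of equal value. A profitable price can be hidden at any one of them. The products that would reveal it sooner are substantially worse.

### 7.3 Some dependence on resolution is necessary

**Proposition 1.** With one segment, one tier, one cap value, $b=1/20$ and $N\ge2^{T+4}$ distinct prices in $[1/2,1]$, every feasible policy has $\mathrm{Reg}_T\ge T/20$ on some population of threshold requests.

This does not happen when every sale consumes one unit. The construction is analogous to the needle instances of bilateral trade [17].

## 8 Extensions

### 8.1 Continuous prices and caps

Consider threshold requests and flat prices, with $(p,\ell)\in[0,1]^2$. Suppose $V$ and $M$ have marginal densities bounded by a known $\beta\ge1$ in each segment and tier. Suppose also that consumption after a purchase is 1-Lipschitz in the cap. No joint density is required.

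Use the grid $\{1/N,\dots,1\}$ for both decisions, where $N$ is the least power of two with $N\ge\beta T$. Rounding changes each mean by at most $(2\beta+1)/N\le3/T$, so it changes $g$ by at most $3\Lambda/T$ on $\mathcal P$. Weak duality at the grid's $\lambda^\star$ shows that the continuous benchmark exceeds the grid benchmark by at most $3\Lambda$. Theorem 3 therefore holds for the continuous menu, with only polylogarithmic dependence on $\beta$.

### 8.2 Profit in bilateral trade

A seller and a buyer have values drawn i.i.d. over rounds from an arbitrary joint law on $[0,1]^2$. A broker offers $x$ to the seller and asks $1-y$ of the buyer. It observes only whether both accept. It may post any $(x,y)\in[0,1]^2$, including loss-making pairs.

The trade probability $F(x,y)$ is cumulative. The profit $f=(1-x-y)F$ therefore has witness $w=(1+x+y)F$, and dividing both by three gives a witnessed problem. Rounding $x$ and $y$ up to multiples of $1/N$ loses at most $2/N$ of optimal profit per round.

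With $T\le N<2T$, Theorem 1 gives regret $\widetilde O(T^{2/3})$ against the best fixed pair. The exponent is optimal, because a seller of value zero reduces the problem to posted pricing [2].

## 9 Conclusion

For threshold requests and fixed capacity rates, a price and one token cap can be learned at the regret exponent of a price alone. This holds on any menu of polynomial size, with arbitrary correlation between value and length. A second cap raises the exponent to at least $5/7$. Its exact value remains open.

## Appendix A. Proof of Theorem 1

Call the fresh observations of one action in one test or link a *batch*. Given the history at its start, a batch is i.i.d. There are at most $T$ batches, each with at most $T$ prefixes. By Hoeffding's inequality, with probability at least $1-2T^2e^{-2\iota}\ge1-T^{-2}$, every prefix average of length $n$ is within $\sqrt{\iota/n}$ of its mean. We work on this event.

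**Tests.** We have $|\hat\mu_n-\mu|\le4\sqrt{\iota/n}$. Thus heavy rectangles have $\mu\ge\theta$, and leaves have $\mu\le2\theta$. If $\mu\ge2\theta$, the test stops once $8\sqrt{\iota/n}\le\mu/2$. Every test therefore uses at most
$$\big\lceil64\iota/\max\{\theta,\mu/2\}^2\big\rceil \tag{6}$$
sweeps.

**Accuracy.** We show by induction that, at the start of each phase, $Z$ contains a maximizer and all its gaps are at most $\Gamma$. This is true initially.

Fix $(i,j)\in Z$ and use the notation of (3). The leaves over a processed interval partition the survivors over it, so each $Q_u$ is well defined. Also $k\le h$ and $i_0=0$. The last leaf is $Q_k=I_k\times[N]$, since otherwise a half of $I_k$ containing $i$ would have been processed. Write
$$f(i,j)=[f(i,j)-f(i_k,j)]+\sum_{u<k}[f(i_{u+1},j)-f(i_u,j)].$$
Since $j^-(Q_k)=0$, inequality (5) with second coordinates $j$ and $0$ bounds the first bracket by $2\theta$ in absolute value.

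Both $j$ and $j_u$ are second coordinates of survivors in $Q_u\cap Q_{u+1}$. Applying (5) in each of these two leaves gives, for $a\in\{i_u,i_{u+1}\}$,
$$\big|[f(i,j)-f(a,j)]-[f(i,j_u)-f(a,j_u)]\big|\le2\theta .$$
Subtracting, $f(i_{u+1},j)-f(i_u,j)$ is within $4\theta$ of $f(i_{u+1},j_u)-f(i_u,j_u)$. Each sample mean in (3) has error at most $\theta$. Therefore
$$|\hat f(i,j)-f(i,j)|\le2\theta+6h\theta\le\Gamma/8 .$$
Step 4 keeps every maximizer in $Z$, and it keeps only actions with gap at most $\Gamma/2$. This closes the induction.

**Counting.** Fix a grid and a phase. Dyadic rectangles with the same side lengths are disjoint, so their masses sum to at most $w(N,N)\le W$. Both sides of a heavy rectangle have length at least two, which leaves $h^2$ shapes. There are thus at most $h^2W/\theta$ heavy rectangles. Each triggers at most four tests, so there are at most $5h^2W/\theta$ tests and at most that many leaves.

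In a link, the dyadic intervals $J$ and $J'$ are nested. If $J'\subseteq J$, then $Q'$ determines $Q$. Otherwise $Q$ and the choice of the half $I'$ determine $Q'$. Hence there are at most three times as many links as leaves.

**Cost.** Each corner played in a test of $Q$ takes its two coordinates from survivors in $Q$. By Lemma 2, its gap is at most
$$\min\{1,\ 2\Gamma+\mu\}\le\min\{1,\ 130h\max\{\theta,\mu/2\}\}.$$
By (6), each test has total gap $O(h\iota/\theta)$.

An action played for a link takes its coordinates from survivors in a single leaf. Its gap is at most $2\Gamma+2\theta$, so each link also costs $O(h\iota/\theta)$.

One phase in one grid therefore costs $O(Wh^3\iota/\theta^2)=O(Wh^5\iota/\Gamma^2)$. Summing over phases, grids and segments gives $O(KHWh^5\iota/\gamma^2)=O(\gamma T)$. Plays after the loop cost at most $\gamma$ each. ∎

## Appendix B. Proof of Theorem 2

If $n=0$, then $T=O(m^2\Lambda\ln T)$ and the bound is trivial. Assume $n\ge1$. The blocks last at most $T/(88\Lambda)$ rounds in total. They leave at least $Tb_\nu/2\ge1$ units of every resource, so every envelope fits during them. Also $T'\ge T/2$ and $k_0\le T/n$. Feasibility during replay follows from the envelope check.

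**The good event.** Let
$$E_k(\lambda)=\sum_{t\in\text{block }k}\big[r(\pi_t)+\lambda^\top(b-c(\pi_t))\big],\qquad \phi_k=\hat E_k-n_kv .$$
At each of the $m+1$ vertices of $\mathcal P$, the difference $\hat E_k-E_k$ is a stopped martingale. So is the sum over the block of
$$R_t+\lambda_k^\top(b-C_t)+\max_as_{X_t,a}(\lambda_k)-s_{X_t,A_t}(\lambda_k)-g(\lambda_k).$$
All increments are bounded by $2\Lambda$. By the maximal Azuma inequality, each of these martingales exceeds $\rho$ in absolute value with probability at most $2(2mT)^{-4}$.

Combine this with the learner's guarantee, $g(\lambda_k)\ge v$, and $E_k(\lambda^\star)\le n_kv$. With probability at least $1-2/T$, every block satisfies
$$|\hat E_k-E_k|\le\rho\ \text{ on }\mathcal P,\qquad \phi_k(\lambda_k)\ge-2\rho,\qquad\phi_k(\lambda^\star)\le\rho. \tag{7}$$
The complement adds at most $2$ to the regret, so assume (7).

One round changes $(\lambda-\lambda')^\top G_k$ by at most $\Lambda+1\le\rho$ for $\lambda,\lambda'\in\mathcal P$. Since $\phi_k(\lambda)=\phi_k(\lambda_k)+(\lambda-\lambda_k)^\top G_k$, the stopping and cutting rules give
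$$\phi_k\ge-43m\rho\ \text{ on }P_k,\qquad P_k\cap\{\phi_k\le2\rho\}\subseteq P_{k+1}. \tag{8}$$

**Some block has full length.** Grünbaum's theorem [15] states that a halfspace bounded by a hyperplane through the centroid of a convex body contains at least a fraction $\exp(-1)$ of its volume.

Also, if a linear function has range of length $\omega$ on a convex body in $\mathbb R^m$, its density under the uniform law is at most $m/\omega$. Indeed, the body contains the two cones that join any level section to a minimizer and a maximizer of the function.

If block $k$ stops early, $(\lambda-\lambda_k)^\top G_k$ has range of length at least $40m\rho$ on $P_k$. The cut thus removes a fraction at least $\exp(-1)-1/10>1/4$ of the volume.

On the other hand, every point of $\lambda^\star+(\mathcal P-\lambda^\star)/T$ has $\phi_k\le2\rho$ for all $k$. By (8), this set is never cut. There are therefore at most $m\ln T/\ln(4/3)<k_0$ cuts, and step 3 is reached.

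**Every deficit has a matching surplus.** Fix $\lambda\in\mathcal P$, and put
$$\xi=\max\{\rho,\max_k\phi_k(\lambda)\},\qquad\lambda'=(1-\rho/\xi)\lambda^\star+(\rho/\xi)\lambda .$$
By (7), $\phi_k(\lambda')\le2\rho$ for all $k$. Hence $\lambda'$ belongs to every $P_k$, and (8) gives
$$-43m\rho\le\phi_k(\lambda')\le\rho+(\rho/\xi)\phi_k(\lambda).$$
It follows that
$$\phi_k(\lambda)\ge-44m\xi\quad\text{for all }k\le\bar k. \tag{9}$$

We now find a vector $y$, feasible for (4), with $\sum_k(1+y_k)\phi_k(\lambda)\ge-Y\rho$.

- If $\xi=\rho$, put weight $T'/n$ on block $\bar k$. By (9), the sum is at least $-88m(T/n)\rho$.
- Otherwise choose $k'$ with $\phi_{k'}(\lambda)=\xi$. Put weight $z$ on block $\bar k$, and add weight $44m(\bar k+z)$ to block $k'$, where
$$zn+44m(\bar k+z)n_{k'}=T'.$$
Because $44m\bar kn\le T/2$, we have $0\le z\le T/n$. The total weight is at most $Y$. By (9), the sum is nonnegative.

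The feasible set of (4) is convex and compact, and its objective is affine in each of $y$ and $\lambda$. By the minimax theorem, its value is at least $Tv-Y\rho$.

**Replay.** Condition on the blocks. Let $R^0$ be their revenue, $B$ the remaining capacity, and $(\bar r,\bar c)$ the means of one replay round without the envelope check. Replacing each $y_k\hat E_k$ by $y_kE_k$ costs at most $Y\rho$ in total, so
$$R^0+T'\bar r+\lambda^\top(B-T'\bar c)\ge Tv-2Y\rho\qquad(\lambda\in\mathcal P).$$
Let $o=\max_\nu(T'\bar c_\nu-B_\nu)_+/b_\nu$. Minimizing over $\mathcal P$ gives
$$R^0+T'\bar r-2o\ge Tv-2Y\rho. \tag{10}$$

Put $\tau=\lfloor T'-2(o+\rho)\rfloor$. If $\tau>0$, then $B_\nu\ge Tb_\nu/2$ implies
$$\tau\bar c_\nu\le\Big(1-\frac{2(o+\rho)}T\Big)B_\nu+ob_\nu\le B_\nu-\rho b_\nu .$$
We have $\rho b_\nu\ge1+\sqrt{T\ln(2mT)}$. By Hoeffding's inequality, every envelope fits during the first $\tau$ replay rounds with probability at least $1-1/T$.

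Expected replay revenue is thus at least $\tau\bar r-1\ge T'\bar r-2o-2\rho-2$. This bound is trivial when $\tau\le0$. Together with (10), it gives
$$\mathrm{Reg}_T\le2Y\rho+2\rho+4 .$$
Finally, $Y=O(m^3\Lambda\ln T)$. ∎

## Appendix C. Proofs of the Lower Bounds

For any $\lambda\ge0$, a feasible policy satisfies
$$\mathbb E\sum_tR_t\le\lambda Tb+\mathbb E\sum_ts_{X_t,A_t}(\lambda). \tag{11}$$
A rule that consumes exactly $b$ earns $\lambda b$ plus its mean score.

We also use the standard averaging argument of [18]. Let $\mathbb P_0$ and $\mathbb P_\omega$, $\omega\in\Omega$, be laws of a history, and let $\eta$ be the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)$. Let $\psi_\omega\ge0$ be functions of the history with $\sum_\omega\psi_\omega\le1$. The inequalities of Pinsker and Jensen give
$$\frac1{|\Omega|}\sum_\omega\mathbb E_\omega\psi_\omega\le\frac1{|\Omega|}+\sqrt{\eta/2}. \tag{12}$$

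### C.1 Proof of Theorem 4

**Instances.** Put $\alpha=((1+\kappa)KH/T)^{1/3}$, which is at most $1/(1+\kappa)$. Let $N$ be the least power of two that is at least $16\sqrt{(1+\kappa)/\alpha}$. Then $1+\kappa\le N\le32T^{1/4}$. Space the prices and caps evenly over $[1/2,1]$, with step $\sigma=1/(2N-2)$.

Every purchase consumes its whole cap. In every segment and tier, base demand is
$$d_0(p,\ell)=\frac1{8p-2\ell}\in[1/7,1/2].$$
At $\lambda=1/4$, every product has score $1/8$. The prediction consists of the base means.

Let $\Omega$ be the $H(N-2)^2$ products with both indices in $\{2,\dots,N-1\}$. Independently in each segment, choose a uniform *special* product from $\Omega$. Raise its demand by $\delta=c_1\min\{\varepsilon,\alpha\}$, where $c_1$ is a small absolute constant. The prediction remains valid.

Each of $-\partial_pd_0$, $\partial_\ell d_0$ and $-\partial_p\partial_\ell d_0$ is at least $1/25$. Thus $d_0$ and $\ell d_0=\frac12d_0+(\ell-\frac12)d_0$ are cumulative, and both have $\Delta\ge\sigma^2/50$ for $i,j\ge2$. The perturbation changes only such entries of $\Delta$, each by at most $\delta$. On these entries $\Delta e=\sigma^2$.

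For small $c_1$,
$$\delta\le(1+\kappa)\sigma^2/50\le\sigma/25 .$$
This gives Assumption 1, monotonicity and the Lipschitz bound. If $\kappa=0$, the instance is the threshold population with mass $\Delta d(i,j)$ at $(V,M,L)=(p_i,\ell_j,1)$ and the remaining mass at $V=0$.

**The benchmark.** The corners $(p,\ell)=(1,1/2)$ and $(1/2,1)$ have mean consumptions $1/14$ and $1/2$. The special product has mean consumption $c\le0.6$. Give it weight $1/4$. Mix the two corners so that their mean consumption is $(1-c)/3$, and give this mixture weight $3/4$.

The resulting rule consumes exactly $b$. The special product's excess score lies in $[\delta/4,\delta]$, so $v\ge\lambda b+1/8+\delta/16$.

**The policy.** Fix a segment $x$ and the special products of the other segments. Let $\mathbb P_0$ have no special product in $x$. By the chain rule,
$$\eta\le\frac{C\delta^2T}{K|\Omega|}\le Cc_1^2 .$$
Let $\psi_\omega$ be the average over rounds of the conditional probability that the policy would offer $\omega$ to segment $x$. Since $|\Omega|\ge196$, the right side of (12) is at most $1/32$ for small $c_1$.

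Summing over segments, special products are offered at most $T/32$ times on average. By (11), the average regret is at least $T\delta/32$. ∎

### C.2 Proof of Theorem 5

**Menu.** Let $n\ge16$ be even, and put $P=n^2$ and $\delta=1/(16P)$. Product $(k,i,j)$, with $P\le k\le2P$ and $i,j\in[n]$, has
$$p_k=\frac14+\frac{3P}{4k},\qquad\ell_i=\frac12+\frac i{2n},\qquad\ell'_j=\frac12+\frac{n+1-j}{2n}.$$
Write $u=i-j$, and call the product *diagonal* if $u=0$.

We describe a request's cap requirements by the indicator of the pairs $(i,j)$ that it accepts. The following are threshold patterns:
$$U=1,\qquad O_a=\mathbf 1\{i\ge a\},\qquad O'_a=\mathbf 1\{j\le a\},\qquad O_{a+1}O'_a .$$

**Base population.**

- *Short* requests have $L=L'=1/16$. They form classes $k=1,\dots,2P$, and class $k$ has value $p_{\max\{k,P\}}$. Each class has mass $\delta$ on $U$, and mass $\delta/n$ on each $O_a$ and each $O'_a$, $a\in[n]$.
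- *Long* requests have $V=L=L'=1$. They have mass $1/(4n)$ on $O_{a+1}O'_a$ for each $a<n$.
- The remaining mass, at least $3/8$, has value zero.

At product $(k,i,j)$, short demand is $k\delta(2+(1+u)/n)\in[1/16,3/8]$. Long demand is $u_+/(4n)$.

Take $\lambda=4$. A short sale scores $3P/(4k)$, and a long sale scores at most $-1$. Every diagonal product therefore has score
$$s_0=\tfrac3{64}(2+1/n),$$
and every product has score at most $s_0-3|u|/(64n)$.

Diagonal consumption is $k\delta(2+1/n)/16$. Let $b$ be its value at $k=3P/2$. Then $b\ge1/100$.

**Alternatives.** Let $\Omega$ consist of the pairs $\omega=(a,k^*)$ with $2\le a\le n-1$ and $P\le k^*\le3P/2$. Then $|\Omega|\ge n^3/4$. Define signed combinations of patterns
$$A=O_a+O'_a-U,\qquad A'=O_{a+1}+O'_{a-1}-U .$$
Add $\delta A$ to class $k^*$ and $\delta A'$ to class $k^*+1$. Add $-\delta(A+A')/n$ to each of the next $n$ classes. All masses remain nonnegative, and their total is unchanged.

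On the diagonal, $A=\mathbf 1\{i=a\}=-A'$. The only diagonal product that changes is therefore the *special* product $(k^*,a,a)$. Its demand rises by $\delta$, and its score rises by an amount in $[\delta/2,\delta]$.

Off the diagonal, demand changes by at most $2\delta$. It changes only if
$$k^*\le k\le k^*+n\quad\text{and}\quad\min\{i,j\}\le a\le\max\{i,j\}.$$
An off-diagonal product is thus affected by at most $(n+1)(|u|+1)\le4n|u|$ alternatives. Since $2\delta\le1/(64n)$, its score under every alternative is at most $s_0-|u|/(32n)$.

**The benchmark.** The special product consumes as much as a base diagonal product would at some real index $k'\in[P,2P]$. Give it weight $1/2$. Give the rest to a mixture of $(P,1,1)$ and $(2P,1,1)$ with mean index $3P-k'$. This rule consumes exactly $b$, so
$$v\ge\lambda b+s_0+\delta/4. \tag{13}$$

**The policy.** Let $u_t$ be the value of $u$ offered in round $t$, with $u_t=0$ for no offer. Stop the history just before the first offer that would raise $\sum_t|u_t|$ above $32nT\delta=2T/n$. Let $T\psi_\omega$ count the offers of the special product of $\omega$ in this stopped history.

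Under alternative $\omega$, every path satisfies
$$\sum_{t=1}^T\big(s_{A_t}(\lambda)-s_0\big)\le T\delta\,\psi_\omega. \tag{14}$$
If the history is not stopped, this holds because only the special product scores above $s_0$. If it is stopped, the off-diagonal losses exceed $T\delta$, so the left side is negative.

An offer results in a short sale, a long sale or no sale. The alternatives move probability at most $2\delta$ between the first and last outcomes, whose base probabilities are at least $1/16$. An affected offer therefore contributes at most $C\delta^2$ to the divergence. For the stopped histories, the chain rule gives
$$\eta\le\frac{C\delta^2\,(T+4n\cdot2T/n)}{|\Omega|}=O(T/n^7).$$

Choose $n=\Theta(T^{1/7})$ with a constant large enough that the right side of (12) is at most $1/8$. By (11), (13) and (14), the average regret is at least $T\delta/8=T/(128n^2)$. ∎

### C.3 Proof of Proposition 1

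Let the cap be $1$, and draw $a$ uniformly from $[N-1]$. Half of the requests have $(V,M,L)=(p_a,0,0)$, and half have $(p_{a+1},0,1)$.

Price $p_a$ earns at least $1/4$ per round and consumes nothing. Higher prices never sell. Lower prices always sell and have $r\le2c$, so they earn at most $2Tb=T/10$ in expectation over the horizon.

Condition on the sequence of lengths and on the policy's randomness. Until $p_a$ is offered, each round reveals about $a$ only whether the price was too high or too low. The policy is then a binary decision tree with fewer than $2^T$ decision nodes. It ever offers $p_a$ with probability at most $2^T/(N-1)\le1/10$.

Its average revenue is therefore at most $T/10+T/10$, whereas $Tv\ge T/4$. ∎
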